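# The complexity of convex branch-and-bound for Steiner minimal trees on random terminals in Euclidean $d$-space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant in the exponent, the amount of enumeration required by convex branch-and-bound (B&B) algorithms for the Euclidean Steiner problem with $N$ uniformly random terminals in the unit cube of $\mathbb R^d$. These algorithms branch on the topology or on the Steiner points. Their node bounds are convex functions of the terminal coordinates and remain valid when the terminals move within a prescribed region. The class contains Smith's algorithm, its strong branching version due to Fampa and Anstreicher, and B&B on mixed-integer convex formulations of any size in which the coordinates are right-hand-side data.

If the region has radius a sufficiently large multiple of $\sqrt d$, then with high probability every such algorithm creates $\exp(\Omega(N\min\{d,\log N\}))$ nodes, even to prove a fixed fraction of the optimal length. For fixed $d$ the convex hull of the terminals is a large enough region. Smith's scheme, started from the minimum spanning tree bound, creates $\exp(O(N\min\{d,\log N\}))$ nodes under every branching rule, and so is optimal in the class up to a fixed power. When $d/\log N\to\infty$, proving optimality requires $N^{(1-o(1))N}$ nodes, which matches complete enumeration to first order in the exponent. For fixed $d$, proving optimality remains exponential even if the bounds need only stay valid when each terminal moves a small fixed fraction of the distance to its nearest neighbor.

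## 1. Introduction

The Euclidean Steiner tree problem (ESTP) in $\mathbb R^d$ asks for a shortest tree connecting $N$ given points, called terminals. The tree may have further vertices, called Steiner points, and a solution is a Steiner minimal tree (SMT). The problem is NP-hard [13]. We will use the following classical facts [14]:

- Three edges meet at each Steiner point of an SMT, at angles of 120 degrees, so their unit vectors sum to zero.
- Two edges of an SMT never meet at an angle below 120 degrees.
- An SMT lies in the convex hull of its terminals, and each of its subtrees lies in the convex hull of that subtree's leaves and terminals.

The topology of a tree is its underlying graph with the terminals labeled. A topology is full if the terminals are its leaves and its $N-2$ Steiner points have degree three. If edges of length zero are allowed, every SMT has a full topology. There are $(2N-5)!!=N^{(1+o(1))N}$ full topologies, and Gilbert and Pollak [14] suggested solving one convex problem for each.

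Planar instances with thousands of terminals can be solved by special geometric methods [21]. For $d\ge3$ the practical algorithms derive from the B&B scheme of Smith [19]. A node of Smith's tree is a full topology on a subset of the terminals, and its bound is the minimal length of a tree with that topology. Its children are formed by merging one further terminal with each edge. Fampa and Anstreicher [6] made the bounds rigorous by conic duality, showed that the next terminal can be chosen separately at each node, and introduced a strong branching rule for the choice. Further refinements appear in [11,20], but instances with more than about twenty terminals have remained difficult.

A second line of work uses mixed-integer formulations [8,18]; see [7] for a survey. Fampa and Anstreicher expected the relaxations of these formulations to be very weak. Their own experiments show rapid growth of the B&B tree with $N$, and on random terminals in the unit cube also with $d$.

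It is natural to ask whether a better formulation, better cuts or a better branching rule could remove this growth. We are not aware of earlier lower bounds of this generality for the ESTP. For integer programs, lower bounds on B&B trees are proved in [4,5,15], among others. Frieze and Pegden [12] treat random Euclidean traveling salesman problems with particular bounding procedures. Our starting point is the observation of Wolsey [22] that a B&B tree also gives lower bounds for instances with other right-hand sides. Gläser and Pfetsch [15] exploit a related fact through interpolation. We instead move the terminals at random, with mean displacement zero, in a way that shortens the SMT. A convex bound can account for very few of the outcomes.

In this paper we apply this idea to algorithms whose node bounds are convex in the terminal coordinates and valid on a region of instances around the given one. Section 2 defines the class. In Section 3 we show that for random terminals, and a region of radius a suitable multiple of $\sqrt d$, the smallest B&B tree in the class has

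$$\exp\big(\Theta(N\min\{d,\log N\})\big)$$

nodes with high probability, and that Smith's original scheme attains this order. In Section 4 we obtain the sharp exponent when $d/\log N\to\infty$. In Section 5 we prove an exponential bound, for fixed $d$, when the region is very small, so that the formulation may be designed around the given instance.

The results are unconditional, but they concern a class of algorithms and not the ESTP itself. They do not apply to dynamic programming, as in [1], or to formulations in which terminal coordinates multiply decision variables or distances serve as cost coefficients. Geometric tests such as those of [20] are covered only to the extent that their conclusions hold throughout the region.

**Notation.** Throughout, $d\ge2$. An instance is a $d\times N$ matrix whose columns, not necessarily distinct, are the terminals. The instance to be solved is $C$, with columns $c_i$, and $z(A)$ is the length of an SMT for an instance $A$. We write $A\bullet B=\sum_i a_i^Tb_i$, $\|A\|_F=(A\bullet A)^{1/2}$ and $|A|=\sum_i\|a_i\|$. An event holds *with high probability* if its probability tends to one as $N\to\infty$, uniformly in $d$ unless $d$ is said to be fixed.

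## 2. Convex certificates

A *tree* $T$ will mean a full topology on the $N$ terminals together with locations for its Steiner points. Let $L_T(B)$ be its length when the terminals are placed at the columns of $B$. Each terminal is incident to one edge, so if $T$ is an SMT for $A$ then

$$L_T(B)\le z(A)+|B-A|\qquad\text{for all }B.\tag{1}$$

A *domain* is a product $\mathcal D=\Omega_1\times\dots\times\Omega_N$ of convex sets with $c_i\in\Omega_i\subset\mathbb R^d$.

**Definition 1.** A *convex certificate* of size $M$ for the bound $v$ on the domain $\mathcal D$ is a family of convex functions $g_1,\dots,g_M:\mathcal D\to\mathbb R$ such that

1. $g_m(C)\ge v$ for every $m$;
2. for every $A\in\mathcal D$ there are an SMT $T$ for $A$ and an index $m$ with $g_m\le L_T$ on $\mathcal D$.

In the second condition we say that $g_m$ *covers* $A$.

Taking $A=C$ shows that a certificate proves $z(C)\ge v$. A certificate remains one on any smaller domain. The functions $g_m$ may be chosen with full knowledge of $C$ and need not be efficiently computable. We describe two ways in which they arise.

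*Smith's scheme.* Consider a completed run with any rule for selecting the next terminal, and count children eliminated as in [6] among the leaves. For each leaf let $g_m(B)$ be the minimal length of its partial topology when the terminals are placed at $B$. This is a partial minimum of a sum of norms, so it is convex. Every full topology restricts to the topology of some leaf, and restriction does not increase length. At termination $g_m(C)\ge z(C)$ for every leaf. The leaves therefore form a certificate for $z(C)$ on every domain.

*Mixed-integer convex formulations.* Let $w$ collect the variables used for branching, such as integer variables describing the topology and the coordinates of the Steiner points. Let $G(w,B)$ be the value of the continuous relaxation for the instance $B$, minimized over the other variables. Suppose that $G$ is jointly convex, as it is for any conic program in which $B$ appears only in the right-hand side, and appears there affinely. Suppose also that the formulation is valid on $\mathcal D$, meaning that every $A\in\mathcal D$ has an SMT $T$ with an encoding $w_T$ such that $G(w_T,\cdot)\le L_T$ on $\mathcal D$.

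The leaves of a B&B tree are convex sets $R_m$ that together contain all of these encodings. Discard the leaves containing none, and put

$$g_m(B)=\max\Big\{0,\ \inf_{w\in R_m}G(w,B)\Big\}.$$

If every leaf has bound at least $v$, these functions form a certificate. The disjunctions are arbitrary, and $G$ may be strengthened separately at each leaf by any cuts that preserve the two assumptions. For example, the formulation of [8] uses constraints of the form

$$t_{ij}\ge\|c_i-y_j\|-\mu(1-w_{ij}),\qquad t_{ij}\ge0.$$

It is valid on $\Omega^N$ for every convex $\Omega$ of diameter at most $\mu$.

We first replace the functions of a certificate by linear ones. For Smith's scheme this amounts to using the dual solutions of [6].

**Lemma 2.** *Suppose that $C$ is in the relative interior of $\mathcal D$, and that there is a certificate of size $M$ for $v$ on $\mathcal D$. Then there are matrices $X_1,\dots,X_M$ such that every $A\in\mathcal D$ satisfies, for some $m$,*

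$$|B-A|-X_m\bullet(B-C)\ \ge\ v-z(A)\qquad\text{for all }B\in\mathcal D.\tag{2}$$

**Proof.** Let $X_m$ be a subgradient of $g_m$ at $C$. If $g_m$ covers $A$, then (1) gives $v+X_m\bullet(B-C)\le g_m(B)\le z(A)+|B-A|$. □

We will use the following concentration inequality ([16]; see also [2, Theorem 6.10]). Let $\xi$ be a random vector with independent entries, each confined to an interval of length at most $h$. If $F$ is convex and $\lambda$-Lipschitz in the Euclidean norm, then for $t>0$

$$\mathbb P\big(F(\xi)\ge\mathbb EF(\xi)+t\big)\le\exp\big(-t^2/(2\lambda^2h^2)\big).\tag{3}$$

Call a domain a *box* if it is a product of $dN$ compact intervals, some of which may be single points.

**Theorem 3.** *Let $\mathcal D$ be a box with sides of length at most $h$ that contains $C$ in its relative interior. Suppose that $z(A)\le z_0$ at every vertex $A$ of $\mathcal D$. Then every certificate of size $M$ for $v$ on $\mathcal D$ satisfies*

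$$v\le z_0+h\sqrt{2N\ln M}.$$

**Proof.** Assume that $v>z_0$. Let $A$ be the random vertex with independent entries and $\mathbb EA=C$. With $X_m$ from Lemma 2, define

$$F_m(A)=\min_{B\in\mathcal D}\big\{|B-A|-X_m\bullet(B-C)\big\}.$$

The function $F_m$ is convex. It is also $\sqrt N$-Lipschitz, because $|A-A'|\le\sqrt N\|A-A'\|_F$. Taking $B=A$ gives $F_m(A)\le X_m\bullet(C-A)$, so $\mathbb EF_m(A)\le0$. By Lemma 2, every outcome has $F_m(A)\ge v-z_0$ for some $m$. A union bound and (3) give

$$1\le M\exp\big(-(v-z_0)^2/(2Nh^2)\big).\qquad\square$$

To apply the theorem we need a standard estimate, in the spirit of [9]. Any $n$ points in $[0,1]^d$ have a spanning tree of length at most

$$4\sqrt d\,n^{1-1/d}.\tag{4}$$

Indeed, given $j\ge2$ points, divide each side of the cube into $\lceil j^{1/d}\rceil-1\ge j^{1/d}/2$ equal parts. Two of the points share a cell, so they are within distance $2\sqrt d\,j^{-1/d}$. Join them, remove one, and sum over $j=2,\dots,n$.

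**Corollary 4.** *For every instance $C$ in the unit cube and every integer $q\ge2$, a certificate of size $M$ for $v$ on $([0,1]^d)^N$ satisfies*

$$v\le4\sqrt d\,q^{d-1}+\frac{\sqrt{2N\ln M}}{q-1}.$$

**Proof.** Take the regular grid with $q$ points on each side of the cube, and let $\Omega_i$ be the smallest face of a grid cell that contains $c_i$. A vertex of the resulting box has at most $q^d$ distinct columns. Apply (4) and Theorem 3. □

With $M=1$ and $q=2$, no root relaxation valid on the cube exceeds $2^{d+1}\sqrt d$, however large $N$ is. For fixed $d$, a tree of polynomial size proves at most $O((N\log N)^{(1-1/d)/2})$. For random terminals this is roughly the square root of the optimal length.

## 3. The size of the branch-and-bound tree for random terminals

In this section the terminals are independent and uniform in $[0,1]^d$, and $\Lambda=\sqrt d\,N^{1-1/d}$. By (4), a minimum spanning tree has length at most $4\Lambda$.

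Since $\|y\|\ge\|y\|_1/\sqrt d$, we have $\mathbb E\exp(-\lambda\|c_i-y\|)\le(2\sqrt d/\lambda)^d$ for every fixed $y$ and $\lambda>0$. Let $\ell$ be the length of the path through a given sequence of $k$ distinct terminals. Conditioning successively and using Markov's inequality, we obtain

$$\mathbb P(\ell\le U)\le e^{\lambda U}\big(2\sqrt d/\lambda\big)^{d(k-1)}.\tag{5}$$

**Lemma 5.** *With high probability $z(C)\ge\Lambda/20$.*

**Proof.** Otherwise a depth-first traversal of an SMT gives a path of length at most $\Lambda/10$ through all terminals. There are $N!\le N^{N-1}$ orderings. By (5) with $\lambda=2e\sqrt d\,N^{1/d}$, the probability is at most $\exp(edN/5-d(N-1))$, which tends to zero. □

**Theorem 6.** *For every $\delta\in(0,1]$ there are constants $\kappa>0$ and $K\ge1$ such that the following holds with high probability. If each $\Omega_i$ contains the ball of radius $K\sqrt d$ about $c_i$, then every certificate for $\delta z(C)$ on $\mathcal D$ has size*

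$$M\ge\exp\big(\kappa N\min\{d,\ln N\}\big).$$

*If $d\le\kappa\ln N$, the same bound holds with $\Omega_i=[0,1]^d$. For fixed $d$ it holds with every $\Omega_i$ equal to the convex hull of the terminals.*

**Proof.** By Lemma 5 we may assume that $v=\delta z(C)\ge\delta\Lambda/20$. Put $\theta=\delta/240$ and $\kappa_0=1/\ln(2/\theta)$. We will take $\kappa\le\kappa_0$, and we distinguish two cases.

*Case 1: $d\le\kappa_0\ln N$.* Then $q=\lfloor\theta N^{1/d}\rfloor\ge2$. Use the box from the proof of Corollary 4, which lies in $([0,1]^d)^N$. Its sides have length at most

$$h=\frac1{q-1}\le\frac3{\theta N^{1/d}},$$

and each of its vertices has at most $q^d\le\theta^2N$ distinct columns.

For the assertion about the convex hull, let $d$ be fixed and modify the box as follows. Choose $\beta>0$ so small that, with high probability, at most $\theta^2N$ terminals lie outside $[2\beta,1-2\beta]^d$. For these terminals use $\Omega_i=\{c_i\}$. With high probability each of the $2^d$ corner cubes of side $\beta$ contains a terminal, so the convex hull contains $[\beta,1-\beta]^d$. Once $h<\beta$, it contains every factor of the modified box.

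For either box a vertex has at most $2\theta^2N$ distinct columns. By (4) we may take $z_0=4(2\theta^2)^{1/2}\Lambda\le\delta\Lambda/40$. Theorem 3 gives

$$\ln M\ge\frac{(\delta\Lambda/40)^2}{2Nh^2}\ge\frac12\Big(\frac{\delta\theta}{120}\Big)^2dN.$$

*Case 2: $d>\kappa_0\ln N$.* Now $N^{1/d}<2/\theta$, so $v\ge\gamma\sqrt d\,N$ with $\gamma=\delta\theta/40$. Translate the cube so that its center is the origin, giving $\|c_i\|\le\sqrt d/2$. Set

$$k=\lceil32/\gamma^2\rceil,\qquad K=k/2,\qquad\varepsilon=\frac{\gamma}{8k},\qquad\alpha=\frac{\varepsilon^2\kappa_0}{16},\qquad s=\lceil N^{1-\alpha}\rceil.$$

We claim that with high probability

$$\text{the centroid of any $s$ terminals has norm less than }\varepsilon\sqrt d.\tag{6}$$

The norm of the sum of $s$ given terminals is a convex, $\sqrt s$-Lipschitz function of their coordinates. Its mean is at most $\sqrt{sd}$, which is at most $\varepsilon s\sqrt d/2$ for large $N$. By (3), it reaches $\varepsilon s\sqrt d$ with probability at most $\exp(-\varepsilon^2sd/8)\le N^{-2\alpha s}$. There are at most $(eN^\alpha)^s$ sets of $s$ terminals, so (6) follows.

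Fix an instance satisfying (6). By averaging, the centroid $\bar c$ of all terminals has $\|\bar c\|\le\varepsilon\sqrt d$. Order the terminals at random and cut the sequence into $\lfloor N/k\rfloor$ groups of size $k$. Define a random instance $A$ by

$$a_i=\sum_{j\in\Gamma}c_j\qquad\text{if $i$ belongs to the group }\Gamma,$$

and by $a_i=c_i$ for the fewer than $k$ remaining terminals. Each group satisfies

$$\mathbb E\Big\|\sum_{j\in\Gamma}c_j\Big\|^2\le\frac{kd}4+k^2\|\bar c\|^2\le\frac{kd}2.$$

Join each distinct column of $A$ to the origin. By Markov's inequality, with probability at least $1/2$ and for large $N$,

$$z(A)\le N\sqrt{2d/k}+k\sqrt d/2\le\gamma\sqrt d\,N/2.\tag{7}$$

Let $R=K\sqrt d$, so that $\|a_i-c_i\|\le R$. Suppose that (2) holds for $A$ and a matrix $X_m$ with columns $x_i$. If $\|x_i\|\le2$, choose $b_i=a_i$. Otherwise choose $b_i=c_i+Rx_i/\|x_i\|$, for which $\|b_i-a_i\|-x_i^T(b_i-c_i)\le0$. Let $\bar X_m$ be obtained from $X_m$ by setting the columns of norm greater than two to zero. Then (2) and (7) imply

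$$\gamma\sqrt d\,N/2\le\bar X_m\bullet(C-A)=-\sum_\Gamma\ \sum_{i\ne j\in\Gamma}\bar x_i^Tc_j.\tag{8}$$

It remains to bound the probability of (8) for a fixed $m$. Call an ordered pair $(i,j)$ *bad* if $\bar x_i^Tc_j\le-2\varepsilon\sqrt d$. By (6), for each $i$ there are fewer than $s$ bad pairs $(i,j)$. Any group contributes at most $k^2\sqrt d$ to the right side of (8). The groups without a bad pair contribute at most $2\varepsilon k\sqrt d\,N=\gamma\sqrt d\,N/4$ in total. Hence (8) requires at least $b=\lceil\gamma N/(4k^2)\rceil$ groups to contain a bad pair.

Specify $b$ of the groups and reveal their members one group at a time. More than $N/2$ terminals remain unrevealed throughout. Each group therefore contains a bad pair with conditional probability at most $2k^2s/N\le4k^2N^{-\alpha}$. A union bound over $m$ and over the choice of groups gives

$$\tfrac12\le M\,2^N\big(4k^2N^{-\alpha}\big)^b.$$

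Thus $\ln M\ge\kappa N\ln N$ for a suitable $\kappa=\kappa(\delta)$ and all large $N$. □

The matching upper bound holds no matter how the terminals are selected for branching.

**Theorem 7.** *With high probability the following holds for all branching rules simultaneously. If Smith's scheme starts with an upper bound no larger than the length of a minimum spanning tree, then it creates at most $\exp(50N\min\{d,\ln N\})$ nodes.*

**Proof.** Let $Q$ be the number of full topologies, on subsets of at least three terminals, whose minimal length is at most $4\Lambda$. Only nodes with such topologies have children. A topology occurs at most once in a B&B tree, because its restrictions determine the path to it from the root. Each node has fewer than $2N$ children, so there are at most $1+2NQ$ nodes.

A full topology on $k$ terminals is determined by the sequence of its terminals in a depth-first traversal together with one of at most $4^{k-1}$ plane binary trees. The path through this sequence is at most twice as long as the tree. Apply (5) with $U=8\Lambda$ and $\lambda=2\sqrt d\,(8N)^{1/d}$, for which $\lambda U\le46dN$. We obtain

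$$\mathbb EQ\le\sum_{k=3}^NN^k4^{k-1}(8N)^{1-k}e^{46dN}\le Ne^{46dN}.$$

By Markov's inequality, $1+2NQ\le e^{50dN}$ with high probability. The number of nodes is also always at most $N(2N)^N\le e^{50N\ln N}$. □

**Corollary 8.** *There is an absolute constant $\omega>0$ for which the following holds with high probability. If Smith's original algorithm, started from the minimum spanning tree bound, creates $S$ nodes, then every certificate for $z(C)$ on one of the domains in Theorem 6 has size at least $S^\omega$.*

**Proof.** Take $\delta=1$ in Theorem 6 and $\omega=\kappa/50$. □

## 4. Complete enumeration is asymptotically optimal in high dimension

When $d/\log N\to\infty$, random terminals are nearly equidistant. Every relabeling of an SMT for the regular simplex then gives a nearly optimal tree. We will show that one convex function can handle only $N^{o(N)}$ relabelings. This does not require knowing the SMT of the simplex, whose structure is studied in [10].

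Let $I$ be the instance with terminals $e_1,\dots,e_N\in\mathbb R^N$, and fix an SMT $T$ for it. Any points $y,y'$ of the simplex satisfy $(y-e_i)^T(y'-e_i)\ge0$. The angle condition therefore forces every terminal to be a leaf, and $T$ is full with no edges of length zero. Its edge vectors $s_l$ have length at most $\sqrt2$.

Let $y_i$ be the Steiner point adjacent to $e_i$, and write $e_i-y_i=t_iu_i$ with $t_i>0$ and $\|u_i\|=1$. Define

$$W=\sum_l\frac{s_ls_l^T}{\|s_l\|}.$$

Write the first factor of each term as the difference of the endpoints of the edge. The contributions of each Steiner point cancel, leaving $W=\sum_ie_iu_i^T$. Thus $W$ is symmetric and its columns are the unit vectors $u_i$.

**Lemma 9.** *For every $i$ we have $t_i\ge1/2$. Moreover, for every integer $k$ with $2\le k<N/2$ there is a spanning forest on $\{1,\dots,N\}$ with at most $4Nk^{-1/4}$ components, each of whose edges $\{i,j\}$ has $|W_{ij}|\ge k^{-2}$.*

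**Proof.** Consider the two branches of $T$ at $y_i$ that do not contain $e_i$. Each lies in the convex hull of $y_i$ and its own terminals. Its first edge can therefore be extended to a point of the face spanned by those terminals. Call these two points $p$ and $p'$, and let $b,b'\le\sqrt2$ be their distances from $y_i$. The vectors $e_i,p,p'$ have disjoint supports, and the angles at $y_i$ are 120 degrees. Hence

$$1=(p-e_i)^T(p'-e_i)=t_i^2+\frac{t_i(b+b')}2-\frac{bb'}2\le t_i^2+\sqrt2\,t_i,$$

which gives $t_i\ge1/2$.

Next we show that every nonempty proper subset $S$ of the terminals, with indicator vector $1_S$, satisfies

$$1_S^TW1_S\ge\frac1{3|S|}.\tag{9}$$

If $|S|\ge2$, the subtree spanning $S$ has $|S|-2$ vertices of degree three and at least one of degree two. So a path of at most $|S|-1$ edges leads from a terminal of $S$ to the start of a branch of $T$ containing no terminal of $S$. If $|S|=1$, use the empty path and the branch beginning with the edge of that terminal. Send one unit of flow along the path and into the branch, splitting it equally at each Steiner point of the branch. The resulting edge flows $f_l$ satisfy

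$$\sum_lf_l^2\|s_l\|\le\sqrt2\,(|S|+1)\le3|S|.$$

The linear function $y\mapsto1_S^Ty$ equals one at the source and zero at every sink. By the Cauchy–Schwarz inequality,

$$1=\Big(\sum_lf_l\,1_S^Ts_l\Big)^2\le3|S|\cdot1_S^TW1_S,$$

which is (9).

Now root $T$ at a terminal. Repeatedly choose a lowest Steiner point having at least $k$ remaining terminals below it, and cut the edge above it. At most $N/k$ edges are cut, and the terminals are divided into blocks $P$ of size at most $2k$. The unit vectors balance at Steiner points, so $W1_P=\sum_{i\in P}u_i$ is a sum of one unit vector for each cut edge incident to the part of $T$ containing $P$. Consequently

$$\sum_P1_P^TW1_P\le\sqrt{2k}\sum_P\|W1_P\|\le\sqrt{2k}\,\frac{2N}k\le\frac{3N}{\sqrt k}.$$

Join $i$ and $j$ if they lie in the same block and $|W_{ij}|\ge k^{-2}$. Let $S_1,\dots,S_n$ be the components of this graph. There are at most $2kN$ ordered pairs within blocks, so

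$$\sum_{r=1}^n1_{S_r}^TW1_{S_r}\le\frac{3N}{\sqrt k}+\frac{2N}k\le\frac{5N}{\sqrt k}.$$

By (9) and the Cauchy–Schwarz inequality, $n^2\le N\sum_r1/|S_r|\le15N^2/\sqrt k$. A spanning tree of each component gives the required forest. □

The next proof uses a midpoint argument, a device familiar from the theory of mixed-integer convex representability [17].

**Theorem 10.** *For every $\zeta>0$ there are $\varepsilon\in(0,1)$ and $N_0$ such that the following holds for all $N\ge N_0$ and all $d$. Suppose that $\big|\|c_i-c_j\|^2-2\big|\le\varepsilon$ for all $i\ne j$. Suppose also that each $\Omega_i$ contains the ball about $c_i$ whose radius is the diameter of the terminal set. Then every certificate for $(1-\varepsilon)z(C)$ on $\mathcal D$ has size at least $N^{(1-\zeta)N}$.*

**Proof.** The map $y\mapsto Cy$ sends the simplex onto the convex hull of the terminals. If $w$ is a difference of two points of the simplex, then

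$$\|Cw\|^2=-\frac12\sum_{i\ne j}w_iw_j\|c_i-c_j\|^2,$$

which differs from $\|w\|^2$ by at most $\varepsilon\|w\|_1^2/2\le2\varepsilon$. So the map changes each distance by at most $\sqrt{2\varepsilon}$. Pulling back an SMT for $C$ gives

$$z(C)\ge z(I)-2N\sqrt{2\varepsilon}.\tag{10}$$

For a permutation $\pi$, permute the coordinates of $T$ to obtain another SMT for $I$. Denote its data by $y_i^\pi,t_i^\pi,u_i^\pi,W^\pi$, so that $W^\pi_{\pi(i)\pi(j)}=W_{ij}$. Let $A^\pi\in\mathcal D$ have columns $Cy_i^\pi$. The images of the edges between Steiner points connect these columns, and therefore

$$z(A^\pi)\le z(I)-\sum_it_i^\pi+N\sqrt{2\varepsilon}.\tag{11}$$

Suppose that one function $g$ of the certificate covers both $A^\pi$ and $A^\sigma$. The instances $B^\pm=C\pm(A^\pi-A^\sigma)/2$ lie in $\mathcal D$, have midpoint $C$, and satisfy

$$B^+-A^\pi=B^--A^\sigma=C-\tfrac12(A^\pi+A^\sigma).$$

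Convexity of $g$, together with (1) and (11), yields

$$(1-\varepsilon)z(C)\le z(I)-\frac12\sum_i\Big(t_i^\pi+t_i^\sigma-\|t_i^\pi u_i^\pi+t_i^\sigma u_i^\sigma\|\Big)+2N\sqrt{2\varepsilon}.$$

For unit vectors $u,u'$ and $t,t'\ge1/2$ we have

$$t+t'-\|tu+t'u'\|\ge\frac{tt'\|u-u'\|^2}{2(t+t')}\ge\frac{\|u-u'\|^2}8.$$

Using (10) and $z(C)\le2N$, we conclude that

$$\|W^\pi-W^\sigma\|_F^2\le16\big(4\sqrt{2\varepsilon}+2\varepsilon\big)N\le128\sqrt\varepsilon\,N.\tag{12}$$

Fix $\sigma$. We count the permutations $\pi$ satisfying (12). Choose $k\ge2$ with $5k^{-1/4}\le\zeta/2$, and then $\varepsilon$ with $512k^4\sqrt\varepsilon\le k^{-1/4}$. Let $H$ be the graph of pairs $\{i,j\}$ with $|W^\sigma_{ij}|\ge1/(2k^2)$. Its degrees are at most $4k^4$, because the columns of $W^\sigma$ are unit vectors.

Take the forest of Lemma 9, and call one of its edges exceptional if $\pi$ does not map it to an edge of $H$. Each exceptional edge contributes at least $1/(4k^4)$ to the left side of (12), so there are at most $Nk^{-1/4}$ of them. Deleting them leaves at most $5Nk^{-1/4}\le\zeta N/2$ components.

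To specify $\pi$, choose the exceptional edges, then the image of one vertex in each component, and then the other images by following edges of $H$. This leaves at most $2^NN^{\zeta N/2}(4k^4)^N$ possibilities. All $N!$ permutations must be covered, so

$$M\ge\frac{N!}{(8k^4)^NN^{\zeta N/2}}\ge N^{(1-\zeta)N}$$

for large $N$. □

**Corollary 11.** *Let the terminals be independent and uniform in $[0,1]^d$, where $d/\ln N\to\infty$, and let each $\Omega_i$ contain the ball of radius $\sqrt d$ about $c_i$. With probability tending to one, every certificate for $z(C)$ on $\mathcal D$ has size at least $N^{(1-o(1))N}$.*

**Proof.** By Hoeffding's inequality and a union bound, with probability tending to one all squared distances are $(1+o(1))d/6$. Rescale and apply Theorem 10. □

## 5. Formulations tailored to the instance

The domains used so far limit how much a formulation can know about $C$. We now let $\Omega_i$ be a ball of radius $\eta r_i$ about $c_i$, where $r_i$ is the distance from $c_i$ to the nearest other terminal and $\eta>0$ is small. On this domain an algorithm may discard, at no cost, every tree that is not optimal for some instance in $\mathcal D$. It may also use any convex bounds valid on $\mathcal D$, however they were found.

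Even so, proving optimality requires exponentially many nodes. The reason is that a random instance contains many terminals whose cost of connection falls whichever way they are moved. Say that a point $p$ of a finite set $P$ is *$(\rho,\varepsilon)$-enclosed* if no other point of $P$ is at distance less than $\rho$ from $p$, and every point of the sphere of radius $\rho$ about $p$ is within $\varepsilon\rho$ of $P\setminus\{p\}$. The proof of the next lemma includes a local length estimate for SMTs of the kind established in [3].

**Lemma 12.** *For every $d$ and $\eta\in(0,1)$ there is $\varepsilon\in(0,\eta/4]$ such that, whenever $p$ is $(\rho,\varepsilon)$-enclosed in $P$,*

$$z(P\setminus\{p\})\le z(P)-(1-\eta/4)\rho.$$

**Proof.** Take $p=0$ and $\rho=1$, and let $T$ be an SMT for $P$. For $0<r<1$, let $f(r)$ be the length of $T$ in the ball of radius $r$, and let $n(r)\ge1$ be the number of points of $T$ on its boundary. Then $f$ is increasing and $f'\ge n$ almost everywhere.

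The part of $T$ in the ball can be replaced by a spanning tree of $p$ and these $n(r)$ points. Minimality and (4) give $f(r)\le16\sqrt d\,n(r)^{1-1/d}$. It follows that $-(f^{-1/(d-1)})'\ge a$ almost everywhere, for a constant $a=a(d)>0$. Put $t=\eta/16$. Integration over $[1-t,1)$ gives $f(1-t)\le(at)^{1-d}$. Hence some $r\in[1-2t,1-t]$ has

$$n(r)\le n_0:=t^{-1}(at)^{1-d}.$$

Follow a path in $T$ from $p$ until it first reaches the sphere of radius $r$, and delete the interiors of its segments. This removes length at least $1-\eta/8$. Of the remaining components, keep those containing a point of $P\setminus\{p\}$. Each contains a point of the path and a point outside the open unit ball, so it meets both the sphere of radius $r$ and the unit sphere. In particular there are at most $n_0$ of them.

The closed $\varepsilon$-neighborhoods of these components cover the unit sphere, which is connected, and each neighborhood meets the sphere. The components can therefore be joined by fewer than $n_0$ segments of length at most $2\varepsilon$. It suffices to take $\varepsilon=\min\{\eta/4,\eta/(16n_0)\}$. □

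**Theorem 13.** *Fix $d$ and $\eta\in(0,1)$, and let the terminals be independent and uniform in $[0,1]^d$. There is $\kappa=\kappa(d,\eta)>0$ such that the following holds with high probability. If each $\Omega_i$ contains the ball of radius $\eta r_i$ about $c_i$, then every certificate for $(1-\kappa)z(C)$ on $\mathcal D$ has size at least $e^{\kappa N}$.*

**Proof.** Let $\rho=N^{-1/d}$ and take $\varepsilon$ from Lemma 12. Place $\lfloor1/(7\rho)\rfloor^d$ disjoint balls of radius $3\rho$ in the cube. Call such a ball *good* if some $(\rho,\varepsilon)$-enclosed terminal lies within distance $\rho$ of its center. This depends only on the terminals in the ball.

A ball is good if it contains exactly one terminal in each of a suitable finite family of small disjoint balls, and no other terminal. One small ball is at the center, and the others are spread densely just outside radius $\rho$. After scaling by $1/\rho$ this pattern does not depend on $N$, so its probability tends to a positive limit. Moving one terminal changes the number of good balls by at most two. By the bounded differences inequality [2], with high probability there are $n\ge\kappa_1N$ good balls, where $\kappa_1=\kappa_1(d,\eta)>0$.

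Select one such enclosed terminal in each good ball. Removing a selected terminal leaves the other selected terminals enclosed. By Lemma 12, removing all of them reduces the length of an SMT by at least $n(1-\eta/4)\rho$.

Consider the box in which each selected terminal $p$ ranges between $p-\eta\rho e_1$ and $p+\eta\rho e_1$, while the other terminals are fixed. It is contained in $\mathcal D$. Either endpoint for $p$ is within $(1-\eta+\varepsilon)\rho$ of an unselected terminal. Thus every vertex $A$ of the box has

$$z(A)\le z(C)-n\eta\rho/2.$$

By (4), $z(C)\le4\sqrt d\,N\rho$. If $\kappa\le\kappa_1\eta/(16\sqrt d)$, then Theorem 3 with $h=2\eta\rho$ gives

$$\kappa_1N\eta\rho/4\le2\eta\rho\sqrt{2N\ln M}.$$

Hence $\ln M\ge\kappa_1^2N/128$, and the result follows for small enough $\kappa$. □

## 6. Conclusion

We have described a class of B&B algorithms for the ESTP whose node bounds are convex in the terminal coordinates and valid on a domain of instances. For random terminals and the domains of Theorem 6, the smallest tree in this class has $\exp(\Theta(N\min\{d,\log N\}))$ nodes with high probability. Smith's scheme already attains this order. Strong branching, new formulations and cuts within the class can therefore reduce the tree at most to a fixed power of its original size. When $d/\log N\to\infty$, they cannot improve the leading exponent of complete enumeration.

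The constants have not been optimized, and the results are consistent with the large practical gains reported in [6]. They do show that a subexponential exact method for random terminals must leave the class, for example by decomposing the instance or by using bounds that are not convex in the terminal coordinates.
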